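# The Price of Ad Conversion Measurement Without a Trusted Curator

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private ad conversion measurement usually assumes that someone is trusted to join a user's activity across websites. We determine what it costs to remove this assumption. Each of $p$ publishers keeps its own impressions, the advertiser keeps the conversions, and the parties may interact arbitrarily. Privacy is information-theoretic, parties are semi-honest, and each of $n$ users converts at most once, after the campaign.

Fix the privacy parameter and ask for expected error $n/50$. If each publisher distrusts everyone else, then every attribution rule needs $\exp(\Omega(p^{1/3}))$ users. For timestamps in a range polynomial in $p$, we match this bound for last-touch, first-touch, uniform, time-decay and U-shaped attribution. If $h$ publishers are honest, the threshold for counting attributed conversions is $\exp(\Theta((p/h)^{1/3}))$.

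The rules separate when time is measured finely. Suppose that each publisher distrusts everyone else, there are $T\ge p$ timestamps, and each user has at most $m$ impressions, where $3\le m\le\sqrt p$. Then uniform attribution needs $p^{\Theta(\sqrt m)}$ users, while last-touch attribution needs $(p\log T)^{\Theta(\sqrt m)}$.

## 1 Introduction

A user sees ads on several publisher websites and later makes a purchase from the advertiser. An attribution rule divides the credit for this *conversion* among the *impressions*, and the advertiser wants aggregate statistics of the credits. Delaney et al. [10] gave a framework for releasing these statistics with differential privacy (DP) [12]. They call a configuration *valid* when the noise it requires does not grow with the number of publishers or advertisers, and they classify the common configurations.

Their framework has a curator who sees all the raw data. They list distributed settings with less trust as an important direction, and close by asking whether DP is workable when a user's behavior spans an unbounded number of websites.

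These two questions are connected. Each publisher already knows which ads it showed, and the advertiser already knows who bought. What the curator adds is the join across sites. Current proposals carry out the join in a browser, in trusted hardware, or among servers that are assumed not to collude. It would be simpler if the websites could exchange DP messages and dispense with this infrastructure.

Earlier lower bounds leave room for this. They show that distributed protocols incur error about $\sqrt n$ with $n$ users [22], and about $\sqrt p$ with $p$ parties [2, 6]. A large campaign can tolerate both.

We show that the true cost is much higher, and we determine it up to the constant in the exponent. At a constant privacy level, $O(\log^3 n)$ mutually distrustful publishers already force error $\Omega(n)$. This holds for every attribution rule and every interactive protocol with information-theoretic privacy.

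## 2 Motivation, Setup & Contributions

### 2.1 The Measurement Task

There are $p$ publishers, one advertiser, and an ad tech that has no input and produces the estimate. They share a public list of $n$ user identifiers. Each publisher holds its own impressions, which have timestamps in $[T]$. The advertiser holds a bit $y_u$ indicating whether user $u$ converted after the campaign.

A dataset is *admissible* if each user has at most $m$ impressions and these have distinct timestamps. A *slice* is a set of impressions specified by publisher, timestamp and metadata. Its query asks for the total credit that the slice receives from converting users. The slice of all impressions gives the *total count*: the number of converting users who saw an ad. The total count is the same for every rule.

This task is easy for a curator. Each user contributes at most one unit of credit, so no contribution bound is ever exceeded, and the Laplace mechanism has expected error $1/\varepsilon$.

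### 2.2 Privacy Model

**Threat model.** The parties follow the protocol, but they may pool what they see, and they are computationally unbounded. Some $h$ publishers, whose identities are unknown, stay out of the coalition. When $h=1$, a publisher need not trust anyone.

**Adjacency relation.** Our protocols protect the *user × publisher* relation of [10], in which all impressions of one user at one publisher are added or removed. They also protect each conversion. Our lower bounds use at most one impression per user and publisher, so they also hold under the weaker *impression* relation.

### 2.3 Our Contributions

We study how many users are needed to obtain expected error $\alpha n$.

**Classification.** Table 1 gives the answer for $h=1$. For unrestricted paths and polynomially many timestamps, the five standard rules meet a lower bound that holds for all rules. For short paths we also determine the dependence on $T$, and this separates the rules. With unlimited time resolution, no finite population suffices for last-touch attribution, whereas uniform attribution is unaffected.

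| Rule | $3\le m\le\sqrt p$, any $T\ge p$ | $m=p$, $\;p\le T\le\mathrm{poly}(p)$ |
|---|---|---|
| Last-touch, first-touch, U-shaped | $(p\log T)^{\Theta(\sqrt m)}$ | $\exp(\Theta(p^{1/3}))$ |
| Time decay, half-life $t_{1/2}\ge1$ | $(p\log(2+T/t_{1/2}))^{\Theta(\sqrt m)}$ | $\exp(\Theta(p^{1/3}))$ |
| Uniform | $p^{\Theta(\sqrt m)}$ | $\exp(\Theta(p^{1/3}))$ |
| Any rule, total count only | $p^{\Theta(\sqrt m)}$ | $\exp(\Theta(p^{1/3}))$ |

*Table 1: Users needed when $h=1$, for constants $\varepsilon\le1$ and $\alpha\le1/50$. A curator needs $O(1)$ users in every cell.*

**Partial trust.** For the total count at constant $\varepsilon$, we give matching bounds in $p$, $h$, $m$ and $\alpha$ simultaneously. They depend on $p$ and $h$ only through $p/h$. In particular, for constant $\alpha$ and unrestricted paths, $n$ users can support $\Theta(h\log^3 n)$ publishers. Two rounds of communication suffice.

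**Example 1.** Take $10^4$ mutually distrustful publishers, $\varepsilon=1$, and at most six impressions per user. No protocol estimates the total count with expected error $0.01n$ unless $n>2\cdot10^{10}$. We verify this in Section 5.5.

### 2.4 Additional Related Work

Later work on private attribution, including Cookie Monster [27] and Big Bird [26], performs the join on the user's device. Cross-publisher reach, which is the total count when everyone converts, has been approached through secure computation [13] and through mergeable private sketches [18, 24]. Our lower bound applies to every scheme in which publishers release DP sketches of their own data.

McGregor et al. [22] proved an $\tilde\Omega(\sqrt n)$ bound for two-party inner products, sharpened in [16]. Lower bounds for distributed summation appear in [2, 6]. Kairouz, Oh and Viswanath [21] showed that randomized response is optimal when each party holds a single bit. Lemma 3 below is their simulation argument.

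The closest technical work concerns noisy population recovery. De, O'Donnell and Servedio [9] and Polyanskiy, Suresh and Wu [25] showed that estimating the probability of a $p$-bit string from samples with constant bit-flip noise takes $\exp(\Theta(p^{1/3}\log^{2/3}(1/\alpha)))$ samples, for $\alpha$ not exponentially small. The exponent $1/3$ is theirs. For the total count with $h=1$, $m=p$ and constant $\varepsilon$, their estimator gives our upper bound, and their lower bound can replace Lemma 4.

Those papers study a fixed noise channel. To our knowledge, the following are new: the lower bound for interactive parties holding data on all users, the dependence on path length and collusion, the protocols for attribution rules, and the separation by time resolution.

We also use several standard ideas:

- partitioning parties into groups [8];
- moment matching, as used for distributed DP in [7];
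- splitting geometric noise among parties [1, 15];
- hiding a comparison at a random digit, as in lower bounds for greater-than [4, 28].

**Organization.** Section 3 fixes notation. Section 4 defines the model and reduces lower bounds to a single user. Section 5 states and proves the results, with two proofs deferred to the Appendix. Section 6 discusses limitations and open questions.

## 3 Preliminaries

**Notation.** We write $\log$ for the base-2 logarithm and $\mathrm{TV}$ for total variation distance. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout,
$$0<\varepsilon\le1,\qquad 0<\alpha\le1/50,\qquad 1\le m\le p\le T,\qquad h\mid p .$$

### 3.1 Differential Privacy

A randomized map $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(x)\in E]\le e^\varepsilon\Pr[M(x')\in E]+\delta$ for all adjacent $x,x'$ and all events $E$. It is $\varepsilon$-DP if this holds with $\delta=0$. Randomized response $\mathrm{RR}_\varepsilon$ flips each input bit independently with probability $1/(1+e^\varepsilon)$.

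### 3.2 Attribution Rules

A rule assigns nonnegative credits summing to one to each nonempty sequence of impressions. We consider five rules from [10].

- **LTA** and **FTA** give all the credit to the last and the first impression, respectively.
- **UNI** divides the credit equally.
- **EXP** gives an impression at time $t$ credit proportional to $2^{t/t_{1/2}}$, where $t_{1/2}\ge1$.
- **U-S** gives $0.4$ to each end and divides $0.2$ equally among the other impressions. It agrees with UNI on paths of length at most two.

The *effective time resolution* $T_{\rm eff}$ is $T$ for LTA, FTA and U-S. It is $1+T/t_{1/2}$ for EXP and $1$ for UNI.

### 3.3 Polynomials

We use one external theorem.

**Fact 1** ([5, 11, 23]). *Let $0<\gamma\le1/3$. A polynomial that is within $\gamma$ of the OR function on all of $\{0,1\}^w$ has degree at least $c\min\{w,\sqrt{w\log(1/\gamma)}\}$.*

Let $D\ge1$ be the least degree of a univariate polynomial within $\gamma$ of $\mathbf 1[t\ge1]$ on $\{0,\dots,w\}$. Fact 1 bounds $D$ from below. By linear programming duality, some $\psi$ with $\|\psi\|_1=1$ annihilates all polynomials of degree less than $D$ and satisfies $\sum_{t\ge1}\psi(t)>\gamma$. Doubling its positive and negative parts gives probability distributions $\pi_1,\pi_0$ on $\{0,\dots,w\}$ with
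$$\mathbb E_{\pi_0}t^i=\mathbb E_{\pi_1}t^i\quad(0\le i<D),\qquad \pi_0(0)-\pi_1(0)>2\gamma. \tag{1}$$

For upper bounds we use the Fejér polynomial
$$F_{N,s}(x)=\frac1N\sum_{|i|<N}\Big(1-\frac{|i|}N\Big)\mathsf{Ch}_{|i|}(1-2x/s),$$
a convex combination of Chebyshev polynomials $\mathsf{Ch}_i$. Since $F_{N,s}(s\sin^2\theta)=\sin^2(N\theta)/(N^2\sin^2\theta)$, we have
$$F_{N,s}(0)=1,\qquad 0\le F_{N,s}(x)\le \frac{s}{N^2x}\quad(0<x\le s). \tag{2}$$

## 4 Distributed Conversion Measurement Systems

### 4.1 Protocols

A protocol runs for any fixed number of rounds over private pairwise channels. Parties have public coins and independent private coins. Messages and public coins take countably many values. A party's *view* consists of its input, its coins, the public coins and its messages.

**Definition 1.** A protocol is *$(h,\varepsilon)$-private* if both of the following hold.

1. For every set $H$ of at least $h$ publishers, the joint view of the parties outside $H$ is $\varepsilon$-DP under user × publisher changes at publishers in $H$.
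2. The joint view of the parties other than the advertiser is $\varepsilon$-DP under changes of one $y_u$.

Privacy is required on all inputs, since no party can check admissibility alone.

**Definition 2.** A protocol is *$\alpha$-accurate* for a query if its expected absolute error is at most $\alpha n$ on every admissible dataset. For a given rule, $n^*$ is the least $n$ for which every slice has an $(h,\varepsilon)$-private, $\alpha$-accurate protocol.

### 4.2 Reduction to One User

In all lower bounds, every user converts. Divide the publishers into $k=p/h$ groups of size $h$, and let the advertiser and the ad tech form group $0$. The *transcript* $\Pi$ consists of the public coins, all messages between different groups, and the output.

**Lemma 1.** *Let $x_j$ be the input of group $j$. There are nonnegative functions $g_j$ such that*
$$\Pr[\Pi\mid x]=g_0(\Pi)\prod_{j=1}^k g_j(\Pi,x_j).$$
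*If the protocol is $(h,\varepsilon)$-private and $\Pi$ is possible on some input, then $g_j(\Pi,x_j)\le e^\varepsilon g_j(\Pi,x_j')$ for all adjacent $x_j,x_j'$.*

*Proof.* Let $g_j$ be the probability that group $j$ sends its messages in $\Pi$ when it is fed the incoming messages in $\Pi$. Include the probability of the public coins in $g_0$. Independence of the private coins gives the product.

The parties outside group $j$ together see all of $\Pi$. Choose their inputs so that their factors are positive, and apply privacy. ∎

**Lemma 2.** *Let $\mu_0,\mu_1$ be distributions on admissible impression paths of one user, whose expected credits to the slice differ by at least $g$. Suppose that, whenever all users but one are fixed, drawing the remaining user from $\mu_0$ or from $\mu_1$ gives transcripts within total variation $\eta$. Then $\alpha$-accuracy implies $n\eta\ge g-2\alpha$.*

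*Proof.* Clip the output to $[0,n]$ and divide it by $n$. By accuracy, its expectations under $\mu_0^n$ and $\mu_1^n$ differ by at least $g-2\alpha$. Switch the users from $\mu_0$ to $\mu_1$ one at a time. Conditioning on the other users shows that each switch changes the expectation by at most $\eta$. ∎

**Lemma 3** (after [21]). *Suppose that $\Pr[\Pi\mid z]=g_0(\Pi)\prod_j g_j(\Pi,z_j)$ for $z\in\{0,1\}^k$, and that $g_j(\Pi,1)/g_j(\Pi,0)\in[e^{-\varepsilon'},e^{\varepsilon'}]$ for all $j$ and all possible $\Pi$. Then $\Pi$ can be sampled given only $\mathrm{RR}_{\varepsilon'}(z)$.*

*Proof.* The ratio bound says that $g_j(\Pi,\cdot)=\sum_{b\in\{0,1\}}G_j(\Pi,b)\,\mathrm{RR}_{\varepsilon'}(b\mid\cdot)$ with $G_j\ge0$. Put $K(\Pi\mid b)=g_0(\Pi)\prod_jG_j(\Pi,b_j)$. Then
$$\Pr[\Pi\mid z]=\sum_{b\in\{0,1\}^k}\mathrm{RR}_{\varepsilon'}(b\mid z)\,K(\Pi\mid b).$$
Sum this over $\Pi$. The matrix of $\mathrm{RR}_{\varepsilon'}$ is stochastic and invertible, so $\sum_\Pi K(\Pi\mid b)=1$ for every $b$. Thus $K$ is the required sampler. ∎

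## 5 Classification Results

One quantity governs the first two theorems. Define
$$\sigma^2=\frac{p}{h\varepsilon^2},\qquad L=\lceil\log(1/\alpha)\rceil,\qquad d(w)=\min\{w,\sqrt{wL}\},$$
$$s=\min\{m,\ \sigma^2,\ (\sigma^4L)^{1/3}\},\qquad \Lambda=L+d(s)\log\frac{2\sigma^2d(s)}{s^2}.$$
Here $s$ is the largest real $w\in[1,m]$ with $w^2\le\sigma^2d(w)$. Since $s\le d(s)^2$, we have $\log(s^2/d(s))\le3d(s)$, and hence
$$\log(2\sigma^2)\le4\Lambda. \tag{3}$$
For constant $\varepsilon$ and $\alpha$, with $k=p/h$,
$$\Lambda=\begin{cases}\Theta\big(\sqrt m\,\log(2k/m^{3/2})\big)&\text{if } m\le k^{2/3},\\[2pt] \Theta(k^{1/3})&\text{if } m\ge k^{2/3}.\end{cases}$$

### 5.1 A Rule-Independent Lower Bound

**Theorem 1.** *Suppose that $m\le p/h$ or $\varepsilon\ge1/10$. If an $(h,\varepsilon)$-private protocol is $\alpha$-accurate for the total count, then $n\ge e^{c\Lambda}$. The same holds with $(\varepsilon,\delta)$-DP in Definition 1, provided that $\delta\le\alpha\varepsilon^2h/(80np)$.*

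The first hypothesis always holds when $h=1$.

### 5.2 Matching Protocols

**Theorem 2.** *There is a two-round, $(h,\varepsilon)$-private, $\alpha$-accurate protocol for the total count whenever $n\ge e^{C\Lambda}$. For each of LTA, FTA, UNI, EXP and U-S, every slice has such a protocol whenever $n\ge(mT_{\rm eff})^Ce^{C\Lambda}$.*

When $h=1$, inequality (3) gives $\log m\le\log p=O(\Lambda)$. We obtain the following.

**Corollary 1.** *Let $h=1$. Each of the five rules has $n^*=e^{\Theta(\Lambda)}$ whenever $\log T_{\rm eff}=O(\Lambda)$. This condition always holds for UNI, and it holds for all five rules if $T\le\mathrm{poly}(p)$.*

### 5.3 Dependence on the Attribution Rule

**Theorem 3.** *Let $h=1$ and $3\le m\le\sqrt p$. For each of the five rules and every $T\ge p$,*
$$n^*=\Big(\frac{p\log(2T_{\rm eff})}{\varepsilon}\Big)^{\Theta(\sqrt m)},$$
*where the implied constants depend only on $\alpha$.*

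### 5.4 Intuition and Proof Overview

**Avoiding double counting.** Every rule gives a conversion one unit of credit, however many publishers the user visited. Every rule therefore computes an OR. By (1), two populations can have different OR frequencies while agreeing on all statistics that involve fewer than $D$ publishers. Privacy noise suppresses the remaining statistics geometrically. By Lemmas 2 and 3, interaction across all users recovers at most a factor $n$.

**Inverting the noise.** Secret sharing reveals a count for each user, with noise of standard deviation about $\sigma$. Undoing this noise at frequency $\xi$ costs a factor of at most $e^{\sigma^2\xi^2}$. We therefore approximate the indicator of zero using only low frequencies. We make the approximation errors summable over all counts. This lets us scan through timestamps without accumulating bias.

**Comparing timestamps.** Order-based rules also need an OR of comparisons. We hide each comparison at a random digit, so that it leaks only a negative power of $\log T$. Moment matching forces a protocol to detect $\Omega(\sqrt m)$ of these comparisons together.

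### 5.5 Proofs

#### The lower bound for every rule

**Lemma 4.** *Let $w\le k$, and let $\pi_0,\pi_1$ be distributions on $\{0,\dots,w\}$ with equal moments of all orders below $D$. Let $\mu_b$ draw $t\sim\pi_b$ and then a uniform $z\in\{0,1\}^k$ of weight $t$. Put $\chi=e^{\varepsilon'}+e^{-\varepsilon'}-2$ and $\Delta_i=\mathbb E_{\pi_1}\binom ti-\mathbb E_{\pi_0}\binom ti$. Then*
$$\mathrm{TV}\big(\mathrm{RR}_{\varepsilon'}(\mu_0),\mathrm{RR}_{\varepsilon'}(\mu_1)\big)\le\frac12\Big(\sum_{i=D}^w\frac{\Delta_i^2\chi^i}{\binom ki}\Big)^{1/2}. \tag{4}$$
*If $\varepsilon'\le3\varepsilon$ and $B:=60w^2\varepsilon^2/(kD)\le1/2$, this is at most $B^{D/2}$.*

*Proof.* Take densities relative to $\mathrm{RR}_{\varepsilon'}(0^k)$. The density of $\mathrm{RR}_{\varepsilon'}(z)$ is $\prod_j(1+z_j\xi_j)$, where the $\xi_j$ are independent with mean zero and variance $\chi$. The two mixture densities therefore differ by
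$$\sum_{i=D}^w\frac{\Delta_i}{\binom ki}\sum_{|S|=i}\ \prod_{j\in S}\xi_j .$$
The monomials are orthogonal, so Cauchy–Schwarz gives (4).

For the last claim, use $\chi\le20\varepsilon^2$, $\;|\Delta_i|\le\binom wi\le(ew/i)^i$ and $\binom wi/\binom ki\le(w/k)^i$. These show that the $i$th summand is at most $B^i$. ∎

*Proof of Theorem 1.* Compare the dataset with no impressions to a dataset with one impression, and clip the output to $[0,1]$. If $\alpha n<1/10$, the two expectations are below $0.1$ and above $0.9$. This contradicts privacy. Hence
$$n\ge\frac1{10\alpha}\ge5. \tag{5}$$

Designate one publisher in each group. Encode $z\in\{0,1\}^k$ as a path by giving the $j$th designated publisher an impression at time $j$ exactly when $z_j=1$.

For an integer $w\le\min\{m,k\}$, take the distributions in (1) with $\gamma=4\alpha$. They have $D\ge c_0d(w)$ for an absolute constant $c_0$. The resulting $\mu_0,\mu_1$ are supported on admissible paths, and their expected total credits differ by more than $8\alpha$. Let $\eta$ be the left side of (4) with $\varepsilon'=3\varepsilon$. Lemmas 1–3 give $n\eta\ge6\alpha$. Under $(\varepsilon,\delta)$-DP, Lemma 7 in the Appendix gives $n(\eta+240k\delta/\varepsilon^2)\ge6\alpha$ instead. In both cases,
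$$n\eta\ge3\alpha. \tag{6}$$

Put $\theta=\min\{c_0/120,\,1/100\}$. We choose $w$ according to the size of $\theta s$.

- **Case $\theta s\ge1$.** Take $w=\lfloor\theta s\rfloor$. Either hypothesis of the theorem implies $w\le k$. Since $w^2/d(w)=\max\{w,w^{3/2}/\sqrt L\}$, we have $w^2/d(w)\le\theta s^2/d(s)$. Thus
$$B\le\frac{s^2}{2\sigma^2d(s)}\le\frac12,\qquad D\ge\frac{c_0\theta}2\,d(s).$$
- **Case $\theta s<1$.** Take $w=1$. Then (4) gives $\eta\le3/\sigma$, while $\Lambda-L\le\theta^{-1}\log(2\sigma^2)$.

In either case $\eta\le Ce^{-c(\Lambda-L)}$. Multiplying (6) by the square of (5) gives $n^3\ge c\,\alpha^{-1}e^{c(\Lambda-L)}\ge c\,e^{c\Lambda}$. Because $n\ge5$, the leading constant can be absorbed into the exponent. ∎

*Verification of Example 1.* Let $\pi_0$ and $\pi_1$ be the distribution $\mathrm{Binomial}(6,1/2)$ conditioned on being even and odd, respectively. Then $D=6$, and both the credit gap and $|\Delta_6|$ equal $1/32$. With $\varepsilon'=1$ and $k=10^4$, inequality (4) gives $\eta<5.4\cdot10^{-13}$. Lemmas 1–3 then give $n\ge(1/32-0.02)/\eta>2\cdot10^{10}$.

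#### The two-round protocol

**Lemma 5.** *There is a finite complex measure $\nu$ on $\mathbb R$ such that $\varphi(w)=\int e^{\mathrm i\xi w}\,d\nu(\xi)$ is real and satisfies*
$$\varphi(0)=1,\qquad\sum_{w=1}^m|\varphi(w)|\le\alpha^4,\qquad\int e^{\sigma^2\xi^2}\,d|\nu|(\xi)\le e^{C\Lambda}.$$

*Proof.* If $L\ge\sigma^2$, take $\nu$ uniform on $[-\pi,\pi]$. Then $\varphi$ vanishes at all nonzero integers, and the integral is at most $e^{\pi^2L}$.

Now suppose that $L<\sigma^2$. Put $J=\min\{m,L\}$ and $d=d(s)$. Then $J\le s$ and $d=\sqrt{sJ}$. Define
$$\beta=\frac1{\sigma\sqrt d},\qquad\rho=\frac1{\beta s},\qquad u(w)=\frac{\sin\beta w}{\beta},\qquad N=\big\lceil32\sqrt{s/J}\big\rceil .$$
We have $\rho\ge1$, with equality if $s<m$. On $[0,s]$ the function $u$ is increasing and satisfies $w/2\le u(w)\le w$. For an integer $M$ chosen below, set
$$\varphi_0(w)=F_{N,s}(u(w))^{3J}\prod_{i=1}^J\Big(1-\frac{u(w)}{u(i)}\Big),\qquad\varphi(w)=\varphi_0(w)\Big(\frac{\sin\beta w}{\beta w}\Big)^M .$$
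Then $\varphi(0)=1$, and $\varphi$ vanishes at $1,\dots,J$.

*Values up to $s$.* For $J<w\le s$, inequality (2) and $J!\ge(J/e)^J$ give
$$|\varphi(w)|\le\Big(\frac J{512w}\Big)^{3J}\Big(\frac{2ew}J\Big)^J\le64^{-J}\frac{J^2}{w^2}\le\frac{16^{-J}}{w^2}. \tag{7}$$

*Fourier norm.* For a function $f$ represented by a measure as in the statement, let $\|f\|$ be the total variation norm of that measure. This norm is submultiplicative and bounds $\sup|f|$.

We have $\|u\|=\rho s$, so $\|1-2u/s\|\le3\rho$. The Chebyshev recurrence gives $\|\mathsf{Ch}_i(1-2u/s)\|\le(9\rho)^i$. Also, $\|1-u/u(i)\|\le3\rho s/i$ for $i\le J$. Therefore
$$\|\varphi_0\|\le(9\rho)^{3JN}(3e\rho s/J)^J\le(2\rho)^{C_1d}$$
for an absolute constant $C_1$. Here we used $3JN+J\le100d$ and $J\ln(s/J)\le2d$. All frequencies of $\varphi_0$ have absolute value at most $100d\beta$.

*Values beyond $s$.* If $s<w\le m$, then $\rho=1$ and $|\sin(\beta w)/(\beta w)|\le\min\{0.85,\,s/w\}$. Hence
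$$|\varphi(w)|\le2^{C_1d}\,0.85^{M-2}\,s^2/w^2 .$$
Since $s\le d^2$ and $J\le d$, taking $M=\lceil C_2d\rceil$ with $C_2$ large makes this at most $16^{-J}/w^2$.

If $m\le L$, the sum in the lemma is zero. Otherwise $J=L$, and (7) together with the last bound shows that the sum is at most $16^{-L}\le\alpha^4$.

*The integral.* The function $\sin(\beta w)/(\beta w)$ is represented by the uniform probability measure on $[-\beta,\beta]$. So $\|\varphi\|\le(2\rho)^{C_1d}$, and $\sigma^2\xi^2\le(100d+M)^2/d\le Cd$ on the support of $\nu$. Since $\rho^2=\sigma^2d/s^2$, the integral is at most $e^{C\Lambda}$. ∎

We next put the attribution rules in a common form.

**Definition 3.** A query is a *max query of resolution $R$* if it has the following description.

- Each publisher computes a score in $\{0,\dots,R\}$ for each user, from that user's impressions on its site and from public and private coins. The score is zero if there are no impressions.
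- The public coins determine a function $v$ with $v(0)=0$ and $|v|\le\alpha^{-2}$.
- On every admissible path, $\mathbb E\,v(\max_j\mathrm{score}_j)$ is within $\alpha/2$ of the credit given to the slice.

**Lemma 6.** *The total count is a max query of resolution $1$. Under each of the five rules, every slice is a max query of resolution $O(T_{\rm eff}(m/\alpha)^4)$.*

The proof is in the Appendix.

*Proof of Theorem 2.* By Lemma 6, and since $1/\alpha\le2^\Lambda$, it suffices to handle a max query whenever $n\ge R^2e^{C\Lambda}$.

Let $\lambda=e^{-\varepsilon}$. A *noise share* is the difference of two independent negative binomial variables, each with generating function $((1-\lambda)/(1-\lambda x))^{1/h}$. The sum of $h$ noise shares has mass proportional to $\lambda^{|a|}$ at each integer $a$. The sum of $p$ noise shares has characteristic function
$$\kappa(\xi)=\Big(1+\frac{1-\cos\xi}{\cosh\varepsilon-1}\Big)^{-p/h}\ge e^{-\sigma^2\xi^2}.$$
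With $\nu$ from Lemma 5, define $\Phi(W)=\mathrm{Re}\int e^{\mathrm i\xi W}\kappa(\xi)^{-1}\,d\nu(\xi)$. Then $|\Phi|\le e^{C\Lambda}$. If $W$ equals $w$ plus $p$ noise shares, then $\mathbb E\,\Phi(W)=\varphi(w)$.

Run the following steps independently and in parallel for all users $u$.

1. Draw a public uniform $t\in[R]$. Publisher $j$ computes $\mathbf 1[\mathrm{score}_j\ge t]$ and adds a noise share.
2. Each publisher splits its value into $p$ uniform additive shares modulo a large integer $q$, and sends one share to each publisher.
3. Each publisher sends the sum of its received shares to the ad tech. The ad tech adds these and lifts the result to $W\in(-q/2,q/2]$.
4. The advertiser sends $\mathrm{RR}_\varepsilon(y_u)$. The ad tech rescales it to an unbiased estimate $\tilde y_u$, which satisfies $|\tilde y_u|\le2/\varepsilon$.
5. The ad tech adds $R\,\tilde y_u\,(v(t)-v(t-1))\,(1-\Phi(W))$ to its estimate.

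*Privacy.* By the standard property of additive sharing, the view of the parties outside $H$ can be simulated from their own data, the public coins, and the sum modulo $q$ of the values in $H$ for each user. Fix the coins used for the scores. An adjacent change moves one such sum by at most one. That sum contains at least $h$ noise shares, so it is $\varepsilon$-DP. The advertiser is protected by randomized response.

*Accuracy.* Fix $v$ and the scores. Put $w_t=|\{j:\mathrm{score}_j\ge t\}|$, so that $m\ge w_1\ge\dots\ge w_{R+1}=0$. Ignoring wrap-around modulo $q$, the expected contribution of user $u$ is $y_u$ times
$$\sum_{t=1}^R(v(t)-v(t-1))(1-\varphi(w_t))=\sum_{t=1}^Rv(t)\big(\varphi(w_{t+1})-\varphi(w_t)\big).$$
If $\varphi$ were the indicator of zero, this would equal $v(\max_j\mathrm{score}_j)$. Because $w_t$ is monotone, each positive count occurs in at most two terms with $w_t\ne w_{t+1}$. The discrepancy is therefore at most $2\alpha^{-2}\sum_{w=1}^m|\varphi(w)|\le2\alpha^2$.

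Since $\Phi$ is bounded, the effect of wrap-around tends to zero as $q$ grows. For large $q$, the bias per user is thus at most $3\alpha/4$. By (3), each contribution has absolute value at most $Re^{C\Lambda}$. The contributions are independent, so the expected error is at most $3\alpha n/4+\sqrt n\,Re^{C\Lambda}$. This is at most $\alpha n$ once $n\ge R^2e^{C'\Lambda}$ for a larger constant $C'$. ∎

#### Time resolution

Write $\tau=\log(2T_{\rm eff})$.

*Proof of Theorem 3, lower bound.* Since $m\le\sqrt p\le\sigma$, we have $s=m$ and $\sigma^2d(s)/s^2\ge\sqrt\sigma$. Theorem 1 therefore gives $n^*\ge(p/\varepsilon)^{c\sqrt m}$. This suffices unless $\tau\ge C_3m^{12}$ for a large constant $C_3$, and in particular it suffices for UNI. In the remaining case we prove $n^*\ge\tau^{c\sqrt m}$. The geometric mean of the two bounds then gives the claim.

*The instance.* Put $\ell=\lfloor\sqrt\tau\rfloor$ and $w=m-2$. A *slot* is an integer written with $\ell$ digits in base $\ell+2$, most significant digit first. An impression of publisher $j$ in slot $x$ has timestamp $(x+1)G+j$. We take $G=m+\lceil t_{1/2}\log(10m)\rceil$ for EXP, and $G=m$ otherwise. These timestamps lie in $[T]$ when $C_3$ is large, because $T/G\ge2^\tau/(Cm)$.

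Draw a secret $a\in[\ell]^\ell$ uniformly. Given $z\in\{0,1\}^w$, build the following path.

- Publisher $m$ has an impression at time $1$.
- Publisher $m-1$ has an impression in slot $a$. The slice consists of this publisher's impressions.
- Each publisher $j\le w$ has an impression in slot $(a_1,\dots,a_{i-1},a_i\pm1,0,\dots,0)$, for an independent uniform $i\in[\ell]$. The sign is $+$ exactly when $z_j=1$.

The impression in the slice is never first, and it is last exactly when $z=0$. Its credit is as follows.

- Under LTA it is $\mathbf 1[z=0]$. The same holds for FTA after reversing time.
- Under EXP it is within $0.1$ of $\mathbf 1[z=0]$.
- Under U-S it is $0.4$ if $z=0$, and $0.2/(m-2)$ otherwise.

Take $\pi_0,\pi_1$ from (1) with $\gamma=1/3$, so that $D\ge c\sqrt m$. Under $\mu_b$, let $z$ be uniform of weight $t\sim\pi_b$. For each of the four rules, the expected credits under $\mu_0$ and $\mu_1$ differ by at least $0.13$.

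*One comparison leaks little.* Fix all other users. Let $P_\varnothing$ be the law of the transcript when this user has no impressions. By Lemma 1, the law on a path $x$ is $P_\varnothing(\Pi)\prod_{j\le m}G_j(\Pi,x_j)$, where $G_j\in[1/e,e]$.

For $j\le w$, let $G_j^\pm(\Pi,a)$ be the average of $G_j$ over $i$ with the given sign, and put $\xi_j=G_j^+/G_j^--1$. Let $P_z$ be the joint law of $(a,\Pi)$ given $z$. Then
$$P_z=P_0\prod_{j\le w}(1+z_j\xi_j),\qquad P_0\le e^m\,(\mathrm{Unif}\times P_\varnothing). \tag{8}$$

Fix $\Pi$ and let $a$ be uniform. We can write $G_j^+-G_j^-=\frac1\ell\sum_{i}X_i$, where $X_i$ depends only on $a_1,\dots,a_i$ and $|X_i|\le e$. The sum of $X_i$ over $a_i\in[\ell]$ telescopes, so
$$\big|\mathbb E[X_i\mid a_1,\dots,a_{i-1}]\big|\le2e/\ell .$$
By Azuma's inequality, $\xi_j$ has $L^m$ norm at most $C\sqrt{m/\ell}$ over uniform $a$. By (8), passing to $P_0$ multiplies this bound by at most $(e^m)^{1/m}=e$. Hölder's inequality now gives
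$$\mathbb E_{P_0}\prod_{j\in S}|\xi_j|\le\big(C\sqrt{m/\ell}\big)^{|S|}\qquad\text{for all }S\subseteq[w].$$

*Many comparisons are needed.* Expand the product in (8). For $|S|<D$, the expectation of $\prod_{j\in S}z_j$ is the same under $\mu_0$ and $\mu_1$, so these terms cancel. The two transcript distributions are therefore within
$$\sum_{i\ge D}\binom wi\big(C\sqrt{m/\ell}\big)^i\le2\big(Cm^{3/2}\tau^{-1/4}\big)^D\le0.09\,\tau^{-D/8}$$
when $C_3$ is large. Lemma 2 gives $n\ge\tau^{D/8}$. ∎

*Proof of Theorem 3, upper bound.* Constants here may depend on $\alpha$. Represent the query by Lemma 6. Give publisher $j$ the key $x_j=p\cdot\mathrm{score}_j+j-1$, written with $b=O(\tau+\log p)$ bits. Let $r_j$ be the number of keys larger than $x_j$. Then
$$v(\max_j\mathrm{score}_j)=\sum_jv(\mathrm{score}_j)\,\mathbf 1[r_j=0].$$
Only publishers with positive scores contribute, and their values $r_j$ are distinct and less than $m$.

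Let $Q=F_{N,m}^{2L}$ with $N=\lceil2\sqrt m\rceil$. By (2), $\sum_{r=1}^mQ(r)\le2\alpha^4$. Replacing each indicator by $Q(r_j)$ therefore changes the sum by at most $2\alpha^2$.

On $\{0,\dots,m\}$, Newton's formula gives $Q(r)=\sum_{i\le D}c_i\binom ri$ with $D=\min\{m,2LN\}$. Here $|c_i|\le2^i$, because $0\le Q\le1$ on this set. Moreover,
$$\binom{r_j}i=\sum_{|S|=i,\ j\notin S}\ \prod_{j'\in S}\mathbf 1[x_{j'}>x_j].$$
Let $\zeta$ be a public, uniformly random sign function on bit strings of length less than $b$. For keys $x,x'$ with bits $x(t),x'(t)$,
$$\mathbf 1[x'>x]=\sum_{t=1}^b\mathbb E_\zeta\Big[x'(t)\,\zeta\big(x'(1..t{-}1)\big)\cdot(1-x(t))\,\zeta\big(x(1..t{-}1)\big)\Big].$$

Substitute these identities, using an independent $\zeta$ for each $j'\in S$. We obtain a sum of $(pb)^{O(D)}$ terms. Each term has a public coefficient of absolute value at most $2^D\alpha^{-2}$. It multiplies the expectation of a product of at most $D+1$ numbers in $[-1,1]$, each known to a different publisher.

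For each user, choose one term and its sign functions with public coins. Each publisher involved sends a random sign whose mean is $\tanh(\varepsilon/2)$ times its number. This message is $\varepsilon$-DP. The ad tech multiplies the signs, rescales the product to make it unbiased for the sum, and multiplies by $\tilde y_u$.

The resulting contributions are independent. Each has bias at most $3\alpha/4$ and absolute value at most $(pb/\varepsilon)^{O(\sqrt m)}$. As in Theorem 2, it follows that $(p\tau/\varepsilon)^{O(\sqrt m)}$ users suffice. ∎

## 6 Discussion and Future Directions

In the framework of Delaney et al., a valid configuration makes the noise independent of the number of publishers. Our results show that this independence relies on trust. For the total count, with constant $\varepsilon$ and $\alpha$ and unrestricted paths, the required population stays bounded exactly when a constant fraction of the publishers is honest.

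**Cryptographic assumptions.** Our lower bounds concern unbounded coalitions. Secure computation can emulate the curator given oblivious transfer [14] or an honest majority [3]. The assumptions needed for two-party private computation are studied in [16, 17].

**Other rules.** Theorem 2 does not extend to all positional rules. Consider the rule that uses LTA on paths of odd length and FTA on paths of even length. A publisher that always shows the latest impression receives credit equal to a parity of the other publishers' bits. Take $h=1$ and $m=p$. Apply Lemmas 1–4 to the other $p-1$ publishers, using the even and odd binomial distributions with $w=D=\lfloor(p-1)/120\rfloor$. This gives $n^*\ge2^{\Omega(p)}$. We leave open a classification of all positional rules.

**Remaining ranges.** We do not determine the constants in the exponents. We also do not have matching bounds for long paths with very fine timestamps, for long paths with $h>1$ and vanishing $\varepsilon$, or for the factor $(mT_{\rm eff})^C$ when $h>1$.

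**Richer settings.** The lower bounds apply unchanged when conversions may be repeated or interleaved with impressions. Matching protocols would then have to enforce contribution bounds across sites. It would also be useful to handle parties that deviate from the protocol, and to understand the effect of additional primitives such as anonymous channels [19, 20].

## References

[1] B. Balle, J. Bell, A. Gascón, K. Nissim. Private summation in the multi-message shuffle model. CCS 2020.

[2] A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: simultaneously solving how and what. CRYPTO 2008.

[3] M. Ben-Or, S. Goldwasser, A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. STOC 1988.

[4] M. Braverman, O. Weinstein. A discrepancy lower bound for information complexity. RANDOM 2012.

[5] H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. FOCS 1999.

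[6] T.-H. H. Chan, E. Shi, D. Song. Optimal lower bound for differentially private multi-party aggregation. ESA 2012.

[7] L. Chen, B. Ghazi, R. Kumar, P. Manurangsi. On distributed differential privacy and counting distinct elements. ITCS 2021.

[8] B. Chor, E. Kushilevitz. A zero-one law for Boolean privacy. SIAM J. Discrete Math., 1991.

[9] A. De, R. O'Donnell, R. Servedio. Sharp bounds for population recovery. Theory of Computing, 2020.

[10] J. Delaney, B. Ghazi, C. Harrison, C. Ilvento, R. Kumar, P. Manurangsi, M. Pál, K. Prabhakar, M. Raykova. Differentially private ad conversion measurement. PoPETs 2024. arXiv:2403.15224.

[11] R. de Wolf. A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions. Quantum Information and Computation, 2008.

[12] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

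[13] B. Ghazi et al. Multiparty reach and frequency histogram: private, secure, and practical. PoPETs 2022.

[14] O. Goldreich, S. Micali, A. Wigderson. How to play any mental game. STOC 1987.

[15] S. Goryczka, L. Xiong. A comprehensive comparison of multiparty secure additions with differential privacy. IEEE TDSC, 2017.

[16] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia. On the complexity of two-party differential privacy. STOC 2022.

[17] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia, C. Yan. Mildly accurate computationally differentially private inner product protocols imply oblivious transfer. arXiv:2502.15629.

[18] J. Hehir, D. Ting, G. Cormode. Sketch-flip-merge: mergeable sketches for private distinct counting. ICML 2023.

[19] S. Halevi, Y. Ishai, E. Kushilevitz, T. Rabin. Additive randomized encodings and their applications. CRYPTO 2023.

[20] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography from anonymity. FOCS 2006.

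[21] P. Kairouz, S. Oh, P. Viswanath. Secure multi-party differential privacy. NeurIPS 2015.

[22] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.

[23] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Computational Complexity, 1994.

[24] R. Pagh, N. M. Stausholm. Efficient differentially private $F_0$ linear sketching. ICDT 2021.

[25] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT 2017.

[26] P. Tholoniat et al. Big Bird: resilient privacy budgeting across untrusted web domains. SOSP 2026. arXiv:2506.05290.

[27] P. Tholoniat et al. Cookie Monster: efficient on-device budgeting for differentially-private ad-measurement systems. SOSP 2024. arXiv:2405.16719.

[28] E. Viola. The communication complexity of addition. Combinatorica, 2015.
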